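\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\defined}[1]{\textbf{\emph{#1}}}
\newcommand{\dr}{\mathcal{D}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\loss}{loss}

\title{Attaining Any Pure Equilibrium of a Polynomial Congestion Game\\
Using Small Dynamic Control Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To bring a game to a desired equilibrium, we may control some players and let
the others react. If the controlled players merely adopt their target
strategies, we may have to control nearly everybody. We study congestion games
where the free players move one at a time, and the controlled players, knowing
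who moves next, may temporarily occupy any set of resources. We assume that the
target is strict or that ties are broken in its favour. For polynomial costs
with nonnegative coefficients, we prove that every pure equilibrium can be
attained from every profile by controlling a number of players that depends only
on the degree. For affine costs, any two players suffice under every fair order
of improving moves, while one may not. For degree $r$ and best responses in
random order, $\Theta(r)$ outside agents are sufficient and, in the worst case,
necessary. Any $O(r^2)$ of the game's own $n$ players suffice too, which is tight
up to a factor of $O(\log r)$ for arbitrarily chosen players. With integer costs,
this takes $O(n)$ steps times a logarithmic factor. In two-way networks whose
routes are walks, the controlled players need only legal routes.
\end{abstract}

\section{Introduction}

A road network can have many stable traffic patterns, and the drivers need not
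have settled into a good one. Suppose we can describe a better equilibrium, and
we can take command of some drivers for a while. How many do we need, so that
everybody else arrives at that equilibrium out of self-interest?

Many methods for selecting an equilibrium change the
payoffs~\cite{MT04,Zhang23,Huang23}. Polevoy and Schweichhart~\cite{PS23} proposed
to control a subset of the players instead. Their \emph{direct control set} adopts
its target strategies, after which the target must be a best response for every
other player. Such sets are hard to find, and they can be large: with $n$ players
and resource set $R$, even a symmetric singleton congestion game with affine costs
may require $\lfloor n-n/|R|\rfloor$ players. That paper raises two further
possibilities and leaves them aside. The controlled players could play strategies
other than their targets, and we could ask for control that works in whatever
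order the others react.

We take up both, in congestion games with arbitrary strategy sets, and show that
the dependence on the size of the game disappears. One rule suffices:
\begin{quote}
Whenever player $i$ is about to move, the controlled players occupy all the
resources outside her target strategy.
\end{quote}
This rule needs neither the cost functions nor the current profile. It adds only
a few users to resources that may carry thousands, so the player will often choose
something other than her target. Nevertheless, if the target is strict or ties are
broken in its favour, the play arrives exactly at the target. For affine costs,
two controlled players achieve this under any improving moves, in any order that
neglects no player forever. For polynomial costs of degree $r$ with nonnegative
coefficients, $O(r)$ outside agents, or any $O(r^2)$ players, achieve it under best
responses in random order. The target may be any pure equilibrium, for instance
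the socially best one.

Section~\ref{Sec:model} presents the model and reduces control to inequalities
about a single resource, and Section~\ref{Sec:rel} discusses earlier work. We prove
lower bounds in Section~\ref{Sec:lower}, settle affine costs in
Section~\ref{Sec:affine}, and prove the main result, on polynomial costs, in
Section~\ref{Sec:poly}. Section~\ref{Sec:legal} treats two classes where the
controlled players can stay within their strategy sets: two-way networks, and
symmetric games where we may recommend moves.

\section{Model}\label{Sec:model}

A \defined{congestion game}~\cite{Ros73} has players $N=\{1,\dots,n\}$, a finite set
of resources $R$, strategy sets $S_i\subseteq 2^R$, and nonnegative nondecreasing
costs $(c_e)_{e\in R}$. The \defined{load} of a resource is the number of its users,
and a player pays the sum of $c_e(\text{load of }e)$ over the resources she uses.
The game has \defined{degree $r$}, for an integer $r\ge1$, if every $c_e$ is a
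polynomial of degree at most $r$ with nonnegative coefficients. Games of degree $1$
are \defined{affine}. We are given a starting profile $s$ and a target pure Nash
equilibrium $d$.

\begin{defin}
A \defined{dynamic control set} is a set $A\subsetneq N$ of $k=|A|$ players. The
players in $F=N\setminus A$ are \defined{free}, and they start at $s$. In each step,
one free player $i$ is \defined{called}. Knowing $i$, every controlled player
occupies a subset of $R$, and then $i$ may change her strategy. We say that $d$ is
\defined{attained} once every free player $i$ plays $d_i$. The controlled players
then adopt their strategies in $d$ and are released.

Under the \defined{complement rule}, every controlled player occupies
$R\setminus d_i$ when $i$ is called.
\end{defin}

A called player is \defined{best-responding} if she takes a cheapest strategy. She
is \defined{improving} if she takes an arbitrary strictly cheaper strategy whenever
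one exists, and otherwise stays, subject to the following assumption.

\begin{assumption}\label{as:ties}
Either $d$ is a strict equilibrium, or a called player $i$ takes $d_i$ whenever it
is a best response.
\end{assumption}

Direct control~\cite{PS23} also breaks ties in favour of $d$. Our model grants two
additional powers: the controlled players adapt to the called player, and they may
leave their strategy sets. Section~\ref{Sec:legal} examines the second power.

\begin{defin}
The \defined{slack} of $A$ is $\min_{e\in R}|\{j\in A: e\notin d_j\}|$. An
\defined{outside agent} is a player whose only strategy is $\emptyset$.
\end{defin}

Thus $k$ outside agents have slack $k$, and $k$ players with pairwise disjoint
targets have slack at least $k-1$.

To measure time, let $\gamma>0$ be such that any two distinct values of a player's
cost, over all loads in $\{0,\dots,n\}$, differ by at least $\gamma$. For integer
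costs, we can take $\gamma=1$. For $\eta\in(0,1)$, put
\[
T(\eta)=\Big\lceil 2n\ln\Big(\frac n\eta\Big(1+\frac1\gamma\sum_{e\in R}c_e(n)\Big)\Big)\Big\rceil .
\]
\defined{Random order} means that each step calls a uniformly random free player,
independently of the past.

\subsection{Basic Properties}

For a resource $e$, let $m_e$ be its load in $d$, let $y_e$ be the number of
controlled players who use it in $d$, and let $K_e=k-y_e$. Given a profile $x$ of
the free players, count those who linger on $e$ and those still expected on it:
\[
L_e=|\{i\in F:e\in x_i\setminus d_i\}|,\qquad
E_e=|\{i\in F:e\in d_i\setminus x_i\}|.
\]
Let $D_e=L_e-E_e$ and $t_e=m_e+D_e$. Exactly $t_e-y_e$ free players use $e$. Hence,
under the complement rule, moving from $x_i$ to $d_i$ saves the called player
\begin{equation}\label{eq:gain}
\gain_i(x)=\sum_{e\in x_i\setminus d_i}c_e(t_e+K_e)-\sum_{e\in d_i\setminus x_i}c_e(t_e+1-y_e).
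\end{equation}
Deviating from the equilibrium $d$ to $x_i$ would increase her cost by
\[
\loss_i(x)=\sum_{e\in x_i\setminus d_i}c_e(m_e+1)-\sum_{e\in d_i\setminus x_i}c_e(m_e)\ \ge 0 .
\]

We now fix a resource and drop the subscript. Consider functions $U(L,E)$ of
integers $L\ge0$ and $0\le E\le m-y$, always writing $D=L-E$ and $t=m+D$. Note that
$t\ge L+y$. Define
\[
\partial_LU=U(L,E)-U(L-1,E),\quad \partial_EU=U(L,E)-U(L,E-1),\quad
\dr U=L\,\partial_LU+E\,\partial_EU,
\]
where a term of $\dr U$ with a zero coefficient is omitted.

\begin{defin}
A \defined{certificate} for the resource is a function $V\ge0$ with $V(0,0)=0$ and
$\dr V\ge0$, such that
\begin{align}
\partial_LV&\le c(t+K)-c(m+1) &&\text{for }L\ge1,\tag{C1}\label{C1}\\
\partial_EV&\le c(m)-c(t+1-y) &&\text{for }E\ge1.\tag{C2}\label{C2}
\end{align}
It is \defined{strong} if $\dr V\ge V/2$.
\end{defin}

\begin{lemma}\label{lem:basic}
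Let every resource $e$ have a certificate $V_e$, and put
$\Psi(x)=\sum_eV_e(L_e,E_e)$. Then
\begin{align}
\Psi(x)-\Psi(d_i,x_{-i})&\le\gain_i(x)-\loss_i(x)\quad\text{for every }i\in F,\label{eq:one}\\
\sum_{i\in F}\big(\Psi(x)-\Psi(d_i,x_{-i})\big)&=\sum_e\dr V_e(L_e,E_e).\label{eq:sum}
\end{align}
In particular, $\sum_{i\in F}\gain_i(x)\ge\sum_{i\in F}\loss_i(x)\ge0$.
\end{lemma}
\begin{proof}
Replacing $x_i$ by $d_i$ lowers $L_e$ by one on $x_i\setminus d_i$ and lowers $E_e$ by
one on $d_i\setminus x_i$. Therefore,
\[
\Psi(x)-\Psi(d_i,x_{-i})=\sum_{e\in x_i\setminus d_i}\partial_LV_e+\sum_{e\in d_i\setminus x_i}\partial_EV_e .
\]
Applying \eqref{C1} and \eqref{C2} gives \eqref{eq:one}, and summing over $i$ gives
\eqref{eq:sum}. The last claim follows from these and $\dr V_e\ge0$.
\end{proof}

Inequality~\eqref{eq:one} implies that, as measured by $\Psi$, any best response is at
least as good for us as a move to the target. This yields fast convergence.

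\begin{proposition}\label{prop:speed}
Let every resource have a strong certificate, let Assumption~\ref{as:ties} hold, and
let the free players best-respond in random order. Then the complement rule attains
$d$ from any $s$ within $T(\eta)$ steps, with probability at least $1-\eta$.
\end{proposition}
\begin{proof}
Let $Z(x)=\Psi(x)/\gamma+|\{i\in F:x_i\ne d_i\}|$. Suppose that $i$ is called at $x$ and
her response results in $x'$. We claim that $Z(x')\le Z(d_i,x_{-i})$. This is clear if
$x'_i=d_i$. Otherwise, $\gain_i(x')\le0\le\loss_i(x')$, and by Assumption~\ref{as:ties}
one of these inequalities has a gap of at least $\gamma$. Then \eqref{eq:one} gives
$\Psi(x')\le\Psi(d_i,x_{-i})-\gamma$, proving the claim.

By \eqref{eq:sum}, $\sum_{i\in F}(Z(x)-Z(d_i,x_{-i}))\ge Z(x)/2$. Thus the expectation of
$Z(x')$ given $x$ is at most $(1-\frac1{2n})Z(x)$.

To bound the initial value, go from $(0,0)$ to $(L_e,0)$ and then to $(L_e,E_e)$ by unit
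increments. There are at most $n$ increments, and $t+K\le n$ throughout, so \eqref{C1} and
\eqref{C2} give $V_e\le n\,c_e(n)$. Hence $Z\le n(1+\sum_ec_e(n)/\gamma)$ initially. Since
$Z\ge1$ until $d$ is attained, Markov's inequality completes the proof.
\end{proof}

\section{Related Work}\label{Sec:rel}

Our question comes from Polevoy and Schweichhart~\cite{PS23}. Como, Durand and
Fagnani~\cite{CDF20} hold the controlled players at their targets and let the others
follow an improvement path, in binary supermodular games. Both papers keep the
controlled strategies fixed and prove that finding a smallest control set is NP-hard.

Balcan, Blum and Mansour~\cite{BBM09a,BBM13} lead dynamics to states of low social cost
by advertising a good profile. Closer to our mechanism, they show~\cite{BBM09b} that in
certain potential games a single Byzantine player can drive the dynamics to much worse
states. We use this kind of leverage to reach a prescribed equilibrium, in every game of
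bounded degree. Zhang, Du and Dong~\cite{ZDD26} give conditions under which one player can
steer continuous-time regularised learners by her own mixed strategy. Feldman, Snappir and
Tamir~\cite{FST20} influence the outcome by choosing the order of best responses.

With payments, Monderer and Tennenholtz~\cite{MT04} make any pure equilibrium dominant,
Zhang et al.~\cite{Zhang23} steer no-regret learners to it, and Huang et al.~\cite{Huang23}
minimise the cost of a transition between equilibria. Satsukawa, Wada and
Watling~\cite{SWW21} use personalised tolls to enforce a target in dynamic traffic
assignment. The complement rule can be viewed as a personalised toll, but one limited to
the effect of a few extra users. In general, this is far too little to make the target
dominant.

Without control, reaching any equilibrium can require exponentially many improving
moves~\cite{FPT04,ARV08}. Our time bound is consistent with the hardness results in those
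papers, because our target is given.

Summing unilateral deviations to a fixed profile and arguing resource by resource is the
method of smoothness proofs~\cite{Rou15}. Under the complement rule, the free players face
a player-specific congestion game, a class in which best responses can cycle~\cite{Mil96}.
For affine costs, the player-specific terms are constants, and such games are known to have
a potential~\cite{MMMT07}. For higher degrees, the certificates take its place.

\section{Lower Bounds}\label{Sec:lower}

The following bounds hold for every control rule and every order of calls. We only assume
that no free player switches to a strictly more expensive strategy.

\begin{theorem}\label{the:lower}
Each of the following holds for some game with equilibria $s$ and $d$, where $d$ is strict,
even after adding any number of outside agents.
\begin{enumerate}
\item The game is affine, and no single controlled player can attain $d$ from $s$.
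\item The game has any given degree $r\ge4$, and no control set of at most $r/4$ players can
attain $d$ from $s$.
\item The game has any given sufficiently large degree $r$, and some control set of
$\lfloor r^2/(48\ln r)\rfloor$ players cannot attain $d$ from $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given positive integers $\ell,q$ and a real $B>0$, take $\ell+q$ players and $\ell+q$ shared
resources, both indexed modulo $\ell+q$. Each shared resource has cost $c(u)=u^r$. Player $i$
has two strategies,
\[
s_i=\{i+1,\dots,i+\ell\},\qquad d_i=\{i+\ell+1,\dots,i+\ell+q\}\cup\{p_i\},
\]
where $p_i$ is a private resource of constant cost $B$. The shared resources have load $\ell$
in $s$ and load $q$ in $d$. The bounds below also show that $s$ is an equilibrium.

For part 1, take two disjoint copies of the game with $r=\ell=q=1$ and $B=1/2$. Profile $d$ is
a strict equilibrium, since $3/2<2$. One copy contains no controlled player. As long as that
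copy is at $s$, its players pay at most $2$ and would pay at least $5/2$ after switching, so
they never move.

For part 2, let $k=\lfloor r/4\rfloor$, $\ell=k$, $q=2k$ and $B=\frac32k(2k)^r$. Since
$(1+\frac1{2k})^r\ge4$, we have $B+2k(2k)^r<k(2k+1)^r$, so $d$ is a strict equilibrium. Let at
most $k$ players be controlled. While all the free players are at $s$, each pays at most
$k(2k)^r<B$, so none moves first.

For part 3, let $k=\lfloor r^2/(48\ln r)\rfloor$, $h=\lfloor r/8\rfloor$, $\ell=k$ and $q=k+h$.
Add $k$ players whose only strategy is the set of all shared resources, and let them form the
control set. The load in $d$ is now $m=2k+h$. For large $r$, we have $m\le3k$ and $h\ge r/16$, so
\[
\Big(1-\frac hm\Big)^r\le\exp\Big(-\frac{r^2}{48k}\Big)\le\frac1r<\frac r{3k}-\frac r{8k}
\le\Big(1+\frac1m\Big)^r-1-\frac hk .
\]
Multiplying by $km^r$ shows that we can choose $B$ with $k(2k)^r<B<k(m+1)^r-qm^r$. The upper
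bound makes $d$ a strict equilibrium, and the lower bound again prevents a first move.
\end{proof}

In part 2, controlling a third of the players does not suffice. Thus no constant bound holds
for all convex costs.

\section{Affine Costs}\label{Sec:affine}

For affine costs, we match the lower bound and obtain order-independence.

\begin{theorem}\label{the:affine}
Consider an affine congestion game, any profile $s$ and any pure equilibrium $d$, under
Assumption~\ref{as:ties}. Let any $k$ players follow the complement rule.
\begin{enumerate}
\item If $k\ge2$ and the free players are improving, then $d$ is attained under every order
that calls each free player infinitely often.
\item If $k\ge3$ and the free players best-respond in random order, then $d$ is attained
within $T(\eta)$ steps, with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a resource of slope $a$, let $V=aU$, where
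\[
U=\tfrac12D^2+(K-\tfrac12)L+(y-\tfrac12)E .
\]
Then $\partial_LU=D+K-1$ and $\partial_EU=-D+y-1$, so \eqref{C1} and \eqref{C2} hold with
equality. Moreover,
\[
\dr U=D^2+(K-1)L+(y-1)E,\qquad 2\dr U-U=\tfrac32D^2+(K-\tfrac32)L+(y-\tfrac32)E .
\]
These three expressions are unchanged by exchanging $(K,L)$ with $(y,E)$, so to check their
signs we may assume $K\ge y$. If $y\ge2$, all the coefficients are positive. If $y\in\{0,1\}$,
substituting $E=L-D$ turns the expressions into
\[
\tfrac12D^2+(\tfrac12-y)D+(k-1)L,\quad D^2+(1-y)D+(k-2)L,\quad
\tfrac32D^2+(\tfrac32-y)D+(k-3)L .
\]
Since $D^2\ge|D|$, the function $V$ is a certificate for $k\ge2$ and a strong one for $k\ge3$.
Proposition~\ref{prop:speed} now proves part 2.

For part 1, note that \eqref{eq:one} holds with equality, and that $\loss_i(x)$ depends only on
$x_i$. Hence a move changes $\Psi(x)+\sum_i\loss_i(x)$ by exactly the change in the mover's cost.
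There are therefore finitely many strictly improving moves. Every other move takes a player to
her target, so the profile eventually stays at some $x$.

At $x$, every free player best-responds when called, so $\gain_i(x)\le0$ for all $i\in F$.
Suppose that $x_j\ne d_j$ for some $j\in F$. Assumption~\ref{as:ties} gives $\loss_j(x)>0$ or
$\gain_j(x)<0$. Either one contradicts the last claim of Lemma~\ref{lem:basic}.
\end{proof}

\section{Polynomial Costs}\label{Sec:poly}

We now prove the main result.

\begin{theorem}\label{the:main}
There is an absolute constant $C$ with the following property. Consider a congestion game of
degree $r$, any profile $s$ and any pure equilibrium $d$, under Assumption~\ref{as:ties}. Let
the control set have slack at least $Cr$, or let it be any set of at least $2Cr^2$ players. If
the free players best-respond in random order, then the complement rule attains $d$ within
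$T(\eta)$ steps, with probability at least $1-\eta$.
\end{theorem}

By Theorem~\ref{the:lower}, the worst-case number of outside agents is thus $\Theta(r)$, and
the bound for arbitrary sets is tight up to a factor of $O(\log r)$.

Under either hypothesis, every resource has $K\ge Cr$ or $y\ge Cr^2$. The theorem therefore
follows from Proposition~\ref{prop:speed} and the next lemma.

\begin{lemma}\label{lem:poly}
There is an absolute constant $C$ such that, in a game of degree $r$, every resource with
$K\ge Cr$ or $y\ge Cr^2$ has a strong certificate.
\end{lemma}

\begin{proof}
Only differences of $c$ matter, so assume $c(0)=0$. On $[0,\infty)$, the polynomial $c$ is
convex, and
\begin{equation}\label{eq:growth}
c(u)\le u\,c'(u)\le r\,c(u),\qquad c'(v)\le(v/u)^{r-1}c'(u)\quad\text{for }0<u\le v .
\end{equation}
In particular, $c'(v)=O(c'(u))$ whenever $v/u\le1+O(1/r)$. Write $g(u)=c(u+1)-c(u)$, $a=g(m)$
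and $u_+=\max\{u,0\}$.

We choose three large absolute constants in turn: first $\lambda$, then $\mu$, and then $C$.
The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and independent of these
three. The following cases cover the lemma.

\medskip\noindent\textbf{Case 1: $K\ge m+3$.}
Let
\[
H(t)=\sum_{j=1}^tc(j)-\sum_{j=1}^mc(j)-D\,c(m),\qquad \tau_j=c(j+K)-c(j)-a,\qquad
V=H(t)+\sum_{j=1}^L\tau_j .
\]
Monotonicity of $c$ gives $0\le H(t)\le D\,(c(t+1)-c(m))$. By convexity, $\tau_j$ is
nondecreasing in $j$, and $\tau_j\ge3g(m+j)-a\ge2g(m+j)$. Thus $V\ge0$, $V(0,0)=0$ and
$\tau_L\ge2g(t)$.

We have $\partial_EV=c(m)-c(t+1)$, which implies \eqref{C2}. Since $t\ge L$, convexity gives
$\tau_L\le c(t+K)-c(t)-a$, so $\partial_LV=c(t)-c(m)+\tau_L$ satisfies \eqref{C1}. Finally,
\[
\dr V=D\,(c(t+1)-c(m))+L(\tau_L-g(t))\ge H(t)+L\tau_L/2\ge V/2 .
\]

\medskip\noindent\textbf{Case 2: $Cr\le K<m+3$.}
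We would like to charge $\lambda a$ for each lingering player. At loads far below $m$, the slope
of $c$ is much smaller than $a$, and this charge alone would violate \eqref{C1}. We compensate
by counting a lingering player as slightly more than one user.

Let $\kappa=\mu r/m$. For large $C$, we have $\kappa\le1/4$, and in particular $m\ge4r$. Put
\[
b=\kappa\min\{L,2m\},\qquad z=D+b,\qquad W=(-z)_+,\qquad
X=\max_{0\le\rho\le1}\big(\rho z-b\rho^2/2\big).
\]
Thus $b\le2\mu r\le m/2$ and $0\le X\le z_+$. Explicitly, $X=0$ if $z\le0$, $X=z^2/(2b)$ if
$0<z\le b$, and $X=D+b/2$ if $D\ge0$. Define
\[
h_+(u)=c(m+1+u)-c(m)\quad(u\ge0),\qquad h_-(u)=c(m)-c(m-(u-1)_+)\quad(0\le u\le m+1).
\]
Both functions are nonnegative and nondecreasing. With $H_\pm(u)=\int_0^uh_\pm$, let
\[
V=\lambda aL+U_-+U_+,\qquad\text{where}\quad U_-=H_-(W),\quad U_+=H_+(X).
\]
Clearly, $V\ge0$ and $V(0,0)=0$.

\smallskip\emph{Condition \eqref{C2}.}
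Lowering $E$ by one raises $z$ by one and preserves $b$. If $D\ge0$, then $W$ stays zero and
$X\ge D$ grows by one, so $\partial_EV\le-h_+(D)$. If $D<0$, then $X$ does not decrease and
$W\le-D$ decreases by at most one, so $\partial_EV\le h_-(-D)$. Both bounds equal $c(m)-c(t+1)$.

\smallskip\emph{Condition \eqref{C1}.}
Let $\kappa'=\kappa$ if $L\le2m$, and $\kappa'=0$ otherwise. Passing from $L-1$ to $L$ raises $z$
by $1+\kappa'$ and raises $X$ by an amount in $[0,1+\kappa']$. It does not raise $W$.

If $z\ge-1$, put $v=m+1+z_+$. Then $\partial_LV\le\lambda a+(1+\kappa')(c(v)-c(m))$. We have
$a\le c'(v)$, and $v\le4m$ whenever $\kappa'>0$. By \eqref{eq:growth},
\[
\partial_LV+c(m+1)\le c(v)+(\lambda+1+4\mu r)\,c'(v).
\]
If $z<-1$, then $L<E\le m$ and $X$ vanishes at both points. Put $v=m+1+z\le m$. Then
$\partial_LV\le\lambda a-(1+\kappa)(c(m)-c(v))$. By \eqref{eq:growth},
$a\le c'(m+1)\le3c'(m)\le3\kappa c(m)/\mu$. Taking $\mu\ge3(\lambda+1)$, we obtain
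\[
\partial_LV+c(m+1)\le(\lambda+1)a-\kappa c(m)+(1+\kappa)c(v)\le c(v)+\mu r\,c'(v).
\]
In both situations $v\le t+2\mu r+2$. By convexity, both bounds are at most
$c(t+6\mu r+\lambda+3)$, which is at most $c(t+K)$ for large $C$.

\smallskip\emph{Bounding $\dr U_-$.}
Let $\sigma=H_-(W)-H_-((W-1)_+)$, which equals $\partial_EU_-$ when $E\ge1$. Since $H_-$ is convex
and vanishes on $[0,1]$, we have $W\sigma\ge U_-$ and $\sigma\ge h_-((W-1)_+)$. As $h_-$ is
$a$-Lipschitz, for $L\ge1$ we get
\[
\partial_LU_-\ge-(1+\kappa)h_-(W+2)\ge-(1+\kappa)(\sigma+3a).
\]
Either $W=\sigma=0$ or $W=E-(1+\kappa)L$. Consequently,
\begin{equation}\label{eq:minus}
\dr U_-\ge W\sigma-4aL\ge U_--4aL .
\end{equation}

\smallskip\emph{Bounding $\dr U_+$.}
We show that
\begin{equation}\label{eq:plus}
\dr U_+\ge U_+/2-O(aL).
\end{equation}
If $L=0$ or $z\le-1$, all the values of $X$ involved are zero. So assume $L\ge1$ and $z>-1$,
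which imply $E\le3L$. Let
\[
p=X-X(L-1,E)\in[0,2],\qquad p'=X(L,E-1)-X\in[0,1],
\]
using the same formula for $X$ if $E=0$. Let $h=h_+(X)$ and $q=c'(m+X+2)$. Since $h_+'\le q$ on
$[0,X+1]$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\dr U_+\ge h\,(Lp-Ep')-\tfrac q2\,(Lp^2+Ep'^2).
\end{equation}
Put $\epsilon=0$ if $D\ge1$, and $\epsilon=\min\{1,2/b\}$ if $D\le0$. We claim that
\begin{equation}\label{eq:claim}
Lp-Ep'\ge\tfrac45X-5\epsilon L,\quad Lp^2+Ep'^2=O(X/\kappa+\epsilon L),\quad
\epsilon X\le1,\quad\epsilon L\le2/\kappa .
\end{equation}

First let $D\ge1$, so that the formula $X=D+b/2$ applies at all three points and $p'=1$. If
$L\le2m$, then $p=1+\kappa/2$, so $Lp-Ep'=X\ge\kappa L/2$. If $L>2m$, then $p=1$ and $D>L/2>m$,
so $Lp-Ep'=D\ge\frac45(D+\kappa m)=\frac45X$. In both situations $L=O(X/\kappa)$, and
\eqref{eq:claim} follows.

Now let $D\le0$, so that $L\le m$ and $b=\kappa L$. At all three points,
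\[
X=\max_{0\le\rho\le1}\big(f(\rho)L-\rho E\big),\qquad f(\rho)=\rho+\kappa(\rho-\rho^2/2),
\]
where $f$ is increasing and $2$-Lipschitz. At $(L,E)$, the maximiser is $\rho=z_+/b$, and
$X=b\rho^2/2$. At $(L,E-1)$, it is $\rho^+=\min\{1,(z+1)_+/b\}\le\rho+\epsilon$. At $(L-1,E)$, it is
$\rho^-=(z-1-\kappa)_+/(b-\kappa)$ if $L\ge2$ and $\rho^-=0$ if $L=1$, so $\rho^-\ge\rho-\epsilon$.
Evaluating each maximum at the neighbouring maximiser gives
\[
f(\rho)-2\epsilon\le f(\rho^-)\le p\le f(\rho)\le2\rho,\qquad p'\le\rho^+\le\rho+\epsilon .
\]
Together with $E\le3L$, $\rho^2L=2X/\kappa$ and $X\le b/2$, these prove \eqref{eq:claim}.

We now substitute \eqref{eq:claim} into \eqref{eq:taylor}. If $X\le m/r$, then $q=O(a)$ by
\eqref{eq:growth}, and $\epsilon h\le\epsilon q(X+1)=O(a)$. Since also $Lp^2+Ep'^2\le7L$, we get
$\dr U_+\ge\frac45Xh-O(aL)$. If $X>m/r$, then
\[
h\ge\frac mr\,c'\Big(m+X+1-\frac mr\Big)=\Omega\Big(\frac{mq}r\Big),\qquad
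\epsilon L\le\frac{2m}{\mu r}\le\frac{2X}\mu .
\]
Hence both $\epsilon Lh$ and $q(X/\kappa+\epsilon L)$ are $O(Xh/\mu)$, and $\dr U_+\ge Xh/2$ for
large $\mu$. As $U_+\le Xh$, this proves \eqref{eq:plus}.

Adding \eqref{eq:minus}, \eqref{eq:plus} and $\dr(\lambda aL)=\lambda aL$ gives $\dr V\ge V/2$ for
large $\lambda$.

\medskip\noindent\textbf{Case 3: $y\ge Cr^2$.}
Here the controlled players may be unable to add any load beyond their share in $d$. Instead,
they attract the expected players by vacating the resource. Let $w=m/(2r)$. Since $m\ge y$, we
have $w\ge Cr/2$ and $w^2\ge Cm/4$. Define
\[
\varphi(t)=\Big(1-\frac{(m-t)_+^2}{w^2}\Big)_+,\qquad \Delta(t)=\varphi(t+1)-\varphi(t).
\]
Then $0\le\Delta\le2/w$. Since $\varphi(t)+t^2/w^2$ is convex, $\Delta(t-1)\le\Delta(t)+2/w^2$. Let
\[
\bar H(t)=\sum_{j=1}^tc(j)-\sum_{j=1}^mc(j)-D\,c(m+1)\ge0,
\]
\[
V=\bar H(t)+(\lambda-1)aE+\lambda a(m-E)(1-\varphi(t)).
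\]
Clearly, $V\ge0$ and $V(0,0)=0$. Direct calculation gives
\begin{align*}
\partial_LV&=c(t)-c(m+1)-\lambda a(m-E)\Delta(t-1),\\
\partial_EV&=c(m)-c(t+1)+\lambda a\big[\varphi(t+1)+(m-E)\Delta(t)\big].
\end{align*}
The first line implies \eqref{C1}. The bracket in the second line is at most $1+2m/w\le5r$, and it
vanishes if $t+1\le m-w$. If $t+1>m-w$, then \eqref{eq:growth} gives
\[
c(t+1)-c(t+1-y)\ge\min\{y,w/2\}\,c'(m-3w/2)=\Omega(Cra).
\]
For large $C$ this is at least $5\lambda ra$, proving \eqref{C2}.

To bound $\dr V$, let $M=D\,(c(t)-c(m+1))$ if $D\ge0$, and $M=|D|\,(c(m+1)-c(t+1))$ if $D<0$.
Then $M\ge\bar H(t)$, and
\[
L\,(c(t)-c(m+1))+E\,(c(m)-c(t+1))=M-\min\{L,E\}\,g(t)-aE .
\]
If $D\ge1$ then $\Delta(t-1)=0$, and otherwise $L\le E$. Either way,
$(m-E)(E\Delta(t)-L\Delta(t-1))\ge-2mE/w^2\ge-E/16$ for large $C$. Therefore,
\begin{equation}\label{eq:three}
\dr V\ge M-E\,(g(t)+a)+\lambda aE\,\big(\varphi(t)-\tfrac1{16}\big).
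\end{equation}
The last term of $V$ vanishes when $D\ge0$. When $D<0$, put $\delta=\min\{|D|,w\}$. That term is
then at most $\lambda am\delta^2/w^2\le4\lambda a\delta^2/C$, whereas
$M\ge\delta^2c'(m-w)=\Omega(a\delta^2)$. So for large $C$, we always have
\[
V\le\tfrac54M+\lambda aE .
\]

If $|D|\le w/2$, then $\varphi(t)\ge3/4$ and $g(t)=O(a)$. For large $\lambda$,
\eqref{eq:three} gives $\dr V\ge M+\lambda aE/2\ge V/2$.

If $D<-w/2$, then $g(t)\le a$ and $M=\Omega(w^2a)$. If $D>w/2$, then $g(t)\ge a$ and
$M\ge\frac w2(\frac w2-1)\,c'(t-\frac w2)=\Omega(w^2g(t))$. In both situations,
$M\ge8\lambda E\max\{a,g(t)\}$ for large $C$, because $w^2\ge CE/4$. Then $\dr V\ge\frac78M$ and
$V\le\frac{11}8M$, so again $\dr V\ge V/2$.
\end{proof}

\begin{remark}
With slack at least $Cr$, the controlled players need not abandon their own targets: player $j$
may occupy $d_j\cup(R\setminus d_i)$. This only replaces $c_e(t_e+1-y_e)$ by $c_e(t_e+1)$ in
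\eqref{eq:gain}, and Cases 1 and 2 establish \eqref{C2} in that stronger form.
\end{remark}

\section{Control Within the Strategy Sets}\label{Sec:legal}

If the controlled players must use their own strategies, some structure is necessary. Indeed,
$n/2$ disjoint copies of the two-player game from the proof of Theorem~\ref{the:lower} would
require a controlled player in every copy. We give two structures that suffice.

\subsection{Two-Way Networks}

In a \defined{two-way network game}, the resources are the arcs of a connected directed graph in
which every arc has a reverse arc, with its own cost function. Each player has her own origin and
destination, and her strategies are the arc sets of the walks between them. An arc traversed
repeatedly counts once. If the costs are positive, every equilibrium consists of simple paths.

\begin{corollary}
In a two-way network game whose target $d$ consists of simple paths,
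Theorems~\ref{the:affine} and~\ref{the:main} hold with every controlled player always using a
strategy from her own strategy set.
\end{corollary}
\begin{proof}
Let $i$ be called, and let $Q$ consist of the arcs of $d_i$ that some strategy of $i$ avoids.
Occupying $R\setminus Q$ instead of $R\setminus d_i$ adds the same amount to the cost of all her
strategies, so it does not affect her choice. It suffices to show that $R\setminus Q$ forms a
strongly connected graph on all the nodes, since then any two nodes are joined by a walk using
exactly these arcs.

Otherwise, some nonempty proper node set $Y$ has all its outgoing arcs in $Q$. Every arc entering
$Y$ is the reverse of such an arc, so the simple path $d_i$ never enters $Y$. Hence it leaves $Y$ at
most once. By connectivity, exactly one arc leaves $Y$, and $d_i$ starts inside $Y$ and ends outside
it. Every strategy of $i$ then uses this arc, contradicting the definition of $Q$.
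\end{proof}

\subsection{Symmetric Congestion Games}

In a \defined{symmetric} game, all the strategy sets coincide, so the controlled players can copy
the called player. Here we use a different assumption on behaviour. We choose whom to call and
\defined{recommend} her target, and she accepts if it costs no more than her current strategy.
Recall Rosenthal's potential $\Phi=\sum_e\sum_{j=1}^{\ell_e}c_e(j)$, where $\ell_e$ is the load of
$e$. Its minimisers are equilibria~\cite{Ros73}.

\begin{theorem}
In a symmetric congestion game, a control set that only copies the called player attains the
equilibrium $d$ from any $s$ by at most $n-k$ accepted recommendations, in each of these cases:
\begin{enumerate}
\item the game is affine and $k\ge2$;
\item the game has degree $r$, and the slack is at least $Cr$ or $k\ge2Cr^2$;
\item the costs are arbitrary nondecreasing functions, $d$ minimises $\Phi$, and $k=1$.
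\end{enumerate}
\end{theorem}
\begin{proof}
When all the controlled players use $x_i$, moving to $d_i$ saves player $i$ exactly $\gain_i(x)$,
because the resources in $x_i\cap d_i$ cancel. Players at their targets have zero gain. Hence, if
$\sum_i\gain_i(x)\ge0$ and $d$ is not yet attained, some player away from her target accepts it. We
never call her again, so it suffices to prove this inequality for every $x$.

In cases 1 and 2, it follows from Lemma~\ref{lem:basic} and the certificates constructed above. In
case 3, we have $K_e=1-y_e\in\{0,1\}$. Monotonicity of the costs then gives
\[
\sum_{i\in F}\gain_i(x)=\sum_eD_e\,c_e(t_e+K_e)
\ge\sum_e\Big(\sum_{j=1}^{t_e}c_e(j)-\sum_{j=1}^{m_e}c_e(j)\Big)=\Phi(x,d_A)-\Phi(d)\ge0 .\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}

Direct control may require almost all the players of a congestion game. Once the controlled players
can adapt their resources to the player who moves next, the number we need is governed by the degree
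of the costs alone. In the worst case, it is exactly two for affine costs. For degree $r$ and best
responses in random order, it is $\Theta(r)$ outside agents.

Three questions remain. We proved order-independence only for affine costs, and we do not know
whether $O(r)$ outside agents suffice for every fair order at degree $r$. Next, the complement rule
loads almost every resource, so bounding the total load that successful control requires would bring
it closer to practice. Finally, we ask whether a constant number of players restricted to simple paths
can lead best responses to a potential minimiser in every symmetric directed network.

\end{document}
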